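# A Short Proof of Strong Consistency for a Derivative-Based Jump Detector

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jumps in a regression curve mark abrupt changes in the process being observed. Joo and Qiu (2009) detect them with local quadratic estimates of the first two derivatives. Their main theorem says that the detected and true jumps are almost surely within Hausdorff distance $O(h_n)$, where $h_n$ is the bandwidth. We give a short, self-contained proof, using one exponential bound and the exact signs of the least squares weights. The design is equally spaced, the errors are i.i.d. with finite variance, and the curve is Lipschitz apart from finitely many jumps. The tuning conditions are no stronger than theirs, and, as in their proof, an almost surely bounded variance estimator suffices. The number of jumps is then eventually correct, and each location error is at most $h_n/2+1/n$. For their residual-based variance estimator, a moment of order $8/3$ or a mild restriction on the significance level is enough. An example shows that some such condition is needed for that estimator.

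**Key Words:** Hausdorff distance; Jump detection; Local polynomial kernel smoothing; Nonparametric regression; Strong consistency; Zero-crossing.

## 1 Introduction

Many processes evolve smoothly except at a few moments, such as a machine failure or a currency crisis. In a regression model these moments appear as jumps of the mean curve. Usually both their number and their positions must be estimated.

Classical detectors compare estimates from the two sides of a point (e.g., Müller 1992, Qiu 1994, Loader 1996). A second approach, from edge detection (Marr and Hildreth 1980), looks for a sign change in a smoothed second derivative. Goldenshluger *et al.* (2006) used it to obtain optimal rates for a single change-point observed indirectly in Gaussian white noise. Joo and Qiu (2009), referred to below as JQ, combined first and second derivatives to handle an unknown number of jumps. Their main result, Theorem 4 of JQ, is the almost sure Hausdorff consistency of this detector.

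The only earlier proof we know of is theirs, which we have seen in its printed outline. It first derives uniform convergence rates away from the jumps, using Taylor expansions and a uniform bound imported from Gijbels *et al.* (2007). It then derives separate expansions near a jump. Finally, it excludes false detections by comparing the estimated slope with a random threshold at every point away from the jumps.

Our proof needs none of these three steps. Each statistic in the procedure is a local weighted sum whose weights add up to zero. One estimate therefore shows that, after scaling, it equals its response to the jumps alone, up to $O(h_n)$. For the second derivative this response changes sign only across a jump, exactly and at every large sample size. The zero-crossing condition by itself then excludes all false detections, and the random threshold need only be examined at one point per jump.

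The ingredients have precedents. Goldenshluger *et al.* (2006) also approximate a smoothed second derivative by its response to a step, and they trap the change-point between its two extremes. Our sign inequality is a discrete form of inequality (23) in JQ. The exponential bound uses the truncation method of Fuk and Nagaev (1971). Our contribution is the reduction of the theorem to these elementary facts, all of which are proved here.

Section 2 describes the detector. Section 3 states the results and compares them with the theorem of JQ. Section 4 contains some remarks on scope. The proofs are in the Appendix, where Appendix A alone proves the main theorem.

## 2 Jump Detection

### 2.1 The detection procedure

The observations are

$$Y_i=f(x_i)+\varepsilon_i,\qquad x_i=i/n,\qquad i=1,\dots,n, \tag{1}$$

where $\varepsilon_1,\varepsilon_2,\dots$ is an i.i.d. sequence with mean $0$ and variance $\sigma^2<\infty$. The regression function is

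$$f(x)=G(x)+\sum_{j=1}^p d_jI(x>s_j), \tag{2}$$

where $G$ is Lipschitz on $[0,1]$, the $d_j$ are nonzero, and $J=\{s_1,\dots,s_p\}$ is a set of $p$ points in $(0,1)$. In JQ, $G$ is a $C^1$ function plus finitely many terms $\tilde d_k(x-\tilde s_k)_+$, so (2) includes their model with its roofs and valleys.

Let $K$ be a kernel supported on $[-1,1]$, and write $h=h_n$ for the bandwidth. The estimators $\widehat b(x)$ and $\widehat c(x)$ are the values of $b$ and $c$ that solve

$$\min_{a,b,c}\sum_{l=1}^n\left\{Y_l-a-b(x_l-x)-\tfrac c2(x_l-x)^2\right\}^2K\!\left(\frac{x_l-x}{h}\right). \tag{3}$$

Given thresholds $u_n(x)$ and $v_n$, the procedure of JQ has two steps.

**Step 1** Flag a design point $x_i\in[h,1-h]$ when all of the following hold:

- (i) $|\widehat b(x_i)|\ge u_n(x_i)$;
- (ii) $|\widehat c(x_i)|\le v_n$;
- (iii) $\widehat c>v_n$ at some design point of $[x_i-h,x_i+h]$, and $\widehat c<-v_n$ at another.

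**Step 2** Split the flagged points into maximal runs whose successive gaps are at most $h$. Replace each run by the midpoint of its first and last points (Qiu 1994).

The resulting set is denoted by $\widehat J_n$. Condition (iii) may involve points within $h$ of $0$ or $1$. It makes no difference below whether these are excluded or treated by (3) with the available data.

### 2.2 The threshold for the first derivative

Following Qiu (2003), fit kernel-weighted lines separately on $[x-h,x)$ and $(x,x+h]$. The weighted residual mean square of a fit is its weighted sum of squared residuals divided by the sum of its kernel weights. Let $\widehat f'(x)$ be the slope of the fit for which this quantity is smaller. Let $\widehat\sigma^2=\widehat\sigma^2(x)$ be an estimator of $\sigma^2$, and put

$$\widehat\sigma_n^2=\widehat\sigma^2\,\frac{\sum_l(x_l-x)^2K^2((x_l-x)/h)}{\left\{\sum_l(x_l-x)^2K((x_l-x)/h)\right\}^2}.$$

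For a level $\alpha_n\in(0,1)$, JQ take

$$u_n(x)=\widehat\sigma_n\sqrt{\chi^2_{1,1-\alpha_n}(\widehat\delta_n)},$$

where the chi-square quantile has noncentrality $\widehat\delta_n=\widehat f'(x)^2/\widehat\sigma_n^2$. Equivalently, $u_n(x)$ is the $(1-\alpha_n)$-quantile of $|\widehat f'(x)+\widehat\sigma_nZ|$, where $Z$ is standard normal and the data are held fixed. Writing $z_n$ for the $(1-\alpha_n/2)$-quantile of $Z$, we have

$$\widehat\sigma_nz_n\le u_n(x)\le|\widehat f'(x)|+\widehat\sigma_nz_n. \tag{4}$$

The upper bound is the triangle inequality. The lower bound holds because, among intervals of a given length, the centered one has the largest normal probability.

## 3 Statistical Properties

Let $m_j=\lfloor ns_j\rfloor$, so that $x_{m_j}$ is the last design point not exceeding $s_j$. Let $d_H$ denote Hausdorff distance, with $d_H(\emptyset,\emptyset)=0$.

**Theorem 1.** In model (1)–(2), assume that $K$ is a continuous symmetric density on $[-1,1]$, that

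$$h_n\to0,\qquad nh_n^4\ge1\ \text{ for large }n,\qquad v_nh_n\to\infty,\qquad v_nh_n^2\to0, \tag{5}$$

and that

$$\widehat\sigma(x_{m_j})\,z_n/\sqrt{nh_n}\to0\quad\text{a.s.},\qquad j=1,\dots,p. \tag{6}$$

Then, almost surely for all large $n$, the set $\widehat J_n$ has exactly $p$ points, and they can be labelled so that

$$|\widehat s_j-s_j|\le h_n/2+1/n,\qquad j=1,\dots,p. \tag{7}$$

In particular, $d_H(\widehat J_n,J)=O(h_n)$ a.s.

Theorem 1 contains Theorem 4 of JQ. Their hypotheses include $h_n\to0$, $nh_n^4\to\infty$, the two conditions on $v_n$ in (5), and $z_n/\sqrt{nh_n}\to0$. They also take $\widehat\sigma^2$ to be consistent, and their equation (29) uses this in the form $\widehat\sigma^2=O(1)$ a.s. The last two assumptions give (6). We do not need their piecewise third derivatives, their Lipschitz condition on $K$, or $\alpha_n\to0$.

For computation, JQ take $\widehat\sigma^2(x)$ to be the smaller of the two weighted residual mean squares in Section 2.2. Almost sure boundedness of this estimator does not follow from finite variance. The next result, which is not used in proving Theorem 1, describes what happens with this choice.

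**Theorem 2.** Let $\widehat\sigma^2(x)$ be the smaller weighted residual mean square. Keep the assumptions of Theorem 1, but replace (6) by $z_n/\sqrt{nh_n}\to0$.

(a) With probability tending to one, $\widehat J_n$ has exactly $p$ points and (7) holds.

(b) If $E|\varepsilon_1|^{8/3}<\infty$, or if $z_n=O(\sqrt n\,h_n)$, then (6) holds, and hence so does the almost sure conclusion of Theorem 1.

(c) There is an example with $p=1$, satisfying these assumptions and all the smoothness, kernel and tuning conditions of JQ, in which almost surely $\widehat J_n=\emptyset$ for infinitely many $n$.

Since $z_n^2\le2\ln(2/\alpha_n)$ and $nh_n^2\ge\sqrt n$, the second alternative in (b) holds whenever $\ln(1/\alpha_n)=O(\sqrt n)$. Thus finite variance suffices for every fixed or polynomially decreasing level. Part (c) shows that the assumption on $\widehat\sigma$, in JQ and in Theorem 1, cannot simply be deleted.

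## 4 Concluding Remarks

We have shown that conditions (i)–(iii) play separate roles in the consistency of the detector. Condition (iii) confines the flagged points to small neighborhoods of the jumps. For (i) and (ii), it is enough that they accept one point in each neighborhood. That point also holds the flagged points together in Step 2, which gives the correct count.

As in the theory of JQ, the tuning parameters here are deterministic, so bootstrap selection is not covered. We also make no claim about their results on roof/valley detection and curve estimation. As printed, their Theorem 5 requires both $1/(\tilde v_n\tilde h_n)=o(1)$ and $\tilde v_n\tilde h_n=O(1)$, which are incompatible, and their Theorems 6 and 7 inherit these conditions.

## Appendix

Throughout, $n$ is large, $N=nh$, and $t_k=k/N$ and $K_k=K(t_k)$ for integers $|k|\le N$. By (5),

$$Nh\ge n^{1/2},\qquad Nh^2\ge n^{1/4}. \tag{8}$$

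## A Proof of Theorem 1

### A.1 One approximation for all the statistics

Consider the following statistics: $h\widehat b(x_i)$ and $h^2\widehat c(x_i)$ for $1\le i\le n$, and $h$ times each one-sided slope at the points $x_{m_j}$. There are at most $4n$ of them. Each is a non-intercept coefficient in a weighted least squares fit of $Y_{i+k}$ on $\phi(t_k)$, where $\phi(t)=(1,t,t^2/2)^T$ or $(1,t)^T$. So each has the form $\sum_kw_kY_{i+k}$, with at most $3N$ terms and deterministic weights. These weights satisfy

$$\sum_kw_k=0,\qquad |w_k|\le C/N, \tag{9}$$

with one constant $C$ for all the statistics.

The first property holds because constant data are fitted exactly. For the second, $w_k$ is an entry of $N^{-1}A^{-1}\phi(t_k)K_k$, where $A=N^{-1}\sum_kK_k\phi(t_k)\phi(t_k)^T$. Each fit uses at least one complete half-window. Hence $A$ dominates a Riemann sum converging to one of the positive definite matrices $\int_0^1\phi\phi^TK$ and $\int_{-1}^0\phi\phi^TK$, and $A^{-1}$ is uniformly bounded.

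We claim that, almost surely and uniformly over these statistics,

$$\sum_kw_kY_{i+k}=\sum_{j=1}^pd_j\sum_{k>m_j-i}w_k+O(h). \tag{10}$$

The double sum is exactly the contribution of the jumps in (2). By (9), the contribution of $G$ is $\sum_kw_k\{G(x_{i+k})-G(x_i)\}=O(h)$.

For the noise, put $\xi_k=w_k\varepsilon_{i+k}/(Ch)$. By (8) and (9),

$$E\xi_k=0,\qquad\sum_kE\xi_k^2\le3\sigma^2n^{-1/4},\qquad|\xi_k|\le|\varepsilon_{i+k}|/\sqrt n.$$

For $\lambda\ge0$ and all real $y$,

$$e^{\lambda\min(y,1)}\le1+\lambda y+e^\lambda y^2.$$

This is clear for $y>1$, follows from the power series for $0\le y\le1$, and follows from $e^{\lambda y}\le1+\lambda y+\lambda^2y^2/2$ for $y<0$. Take $e^\lambda=n^{1/4}$. Independence and Markov's inequality give

$$P\Big(\sum_k\min(\xi_k,1)>12\Big)\le e^{-12\lambda}\exp\Big(e^\lambda\sum_kE\xi_k^2\Big)\le e^{3\sigma^2}n^{-3}.$$

The same bound holds for $-\xi_k$. These bounds are summable over the $4n$ statistics and over $n$. By the Borel–Cantelli lemma, almost surely all the truncated sums are eventually at most $12$.

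Also $\sum_lP(\varepsilon_l^2>l)\le\sigma^2$, so almost surely $\max_{l\le n}|\varepsilon_l|\le\sqrt n$ for large $n$. The truncation then has no effect, and $|\sum_kw_k\varepsilon_{i+k}|\le12Ch$. This proves (10).

### A.2 The weights in a complete window

Let $\mu=\sum K_kt_k^2/\sum K_k$. By symmetry, $1$, $t$ and $t^2-\mu$ are orthogonal for the weights $K_k$, $|k|\le N$. In a complete window, the weights of $h\widehat b$ and $h^2\widehat c$ are therefore

$$\beta_k=\frac{K_kt_k}{\sum_lK_lt_l^2},\qquad\gamma_k=\frac{2K_k(t_k^2-\mu)}{\sum_lK_l(t_l^2-\mu)^2}.$$

We set both to zero for $|k|>N$. Since $\sum\beta_kt_k=1$ and $|t_k|\le1$,

$$\sum_{k>0}\beta_k\ge\sum_{k>0}\beta_kt_k=\tfrac12. \tag{11}$$

The sequence $\gamma_k$ is even, with $\sum\gamma_k=0$ and $\sum\gamma_kt_k^2=2$. With $L=\lfloor N\sqrt\mu\rfloor$, it is nonpositive for $|k|\le L$ and nonnegative for $|k|>L$. Define $T(l)=\sum_{k>l}\gamma_k$. For $l\ge0$,

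$$2T(l)=\sum_{|k|>l}\gamma_k=\sum_{|k|\le l}(-\gamma_k),$$

and at least one of these two sums has only nonnegative terms. Moreover, $2T(L)\ge\sum\gamma_kt_k^2=2$. Using evenness and the zero sum once more, we obtain

$$T(l)=-T(-1-l)\ge0\ \ (l\ge0),\qquad T(0)=-\gamma_0/2,\qquad T(L)\ge1. \tag{12}$$

The last inequality forces $L+1\le N$.

### A.3 The flagged points

Work on the almost sure event on which (6) and (10) hold. Take $n$ so large that the points $x_{m_j}$ are more than $4h$ from each other and from $0$ and $1$. By (9) and (10),

$$h^2\widehat c(x_i)=\begin{cases}d_jT(m_j-i)+O(h),&\text{if }|x_i-x_{m_j}|\le h,\\ O(h),&\text{if there is no such }j.\end{cases} \tag{13}$$

By (5), the scaled threshold $h^2v_n$ tends to zero but eventually exceeds the $O(h)$ terms.

*Every flagged point is within $h$ of some $x_{m_j}$.* Suppose $|\widehat c(x_i)|>v_n$. By (12) and (13), $x_i$ is within $h$ of some $x_{m_j}$, and $\widehat c(x_i)$ has the sign of $d_j$ if $i\le m_j$ and the opposite sign if $i>m_j$. The two points in condition (iii) are at most $2h$ apart, so they belong to the same $j$. Their signs differ, so $x_{m_j}$ lies between them, endpoints included. Thus $x_{m_j}$ lies in the window of the flagged point.

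*Every $x_{m_j}$ is flagged.* Write $m=m_j$ and $d=d_j$.

- **Condition (i).** By (10) and (11), $h|\widehat b(x_m)|\ge|d|/2-O(h)$. The step part of $f$ is constant on each one-sided window at $x_m$, so (9) and (10) give $h\widehat f'(x_m)=O(h)$. Also $h\widehat\sigma_n=\widehat\sigma(\sum\beta_k^2)^{1/2}=O(\widehat\sigma/\sqrt N)$. Hence $hu_n(x_m)\to0$ by (4) and (6).
- **Condition (ii).** By (12) and (13), $h^2\widehat c(x_m)=O(1/N+h)$. This is $O(h)$ by (8), so $|\widehat c(x_m)|\le v_n$.
- **Condition (iii).** The points $x_{m-L}$ and $x_{m+L+1}$ are within $h$ of $x_m$. At these points $h^2\widehat c$ equals $dT(L)+O(h)$ and $-dT(L)+O(h)$, respectively. Since $T(L)\ge1$ and $h^2v_n\to0$, the condition holds.

The flagged points in $[x_{m_j}-h,x_{m_j}+h]$ include its center, so their successive gaps are at most $h$. Different such intervals are more than $h$ apart. Step 2 therefore finds exactly $p$ runs. The $j$th run begins in $[x_{m_j}-h,x_{m_j}]$ and ends in $[x_{m_j},x_{m_j}+h]$, so its midpoint is within $h/2$ of $x_{m_j}$. Since $|x_{m_j}-s_j|<1/n$, (7) follows. ∎

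## B Proof of Theorem 2

Fix $m=m_j$. The fitted line on the left of $x_m$ has no larger weighted residual sum of squares than the constant $f(x_m)$. That window contains no jump, so

$$\widehat\sigma^2(x_m)=O(h^2+M_n/N),\qquad M_n=\sum_{-N\le k<0}\varepsilon_{m+k}^2. \tag{14}$$

**Part (a).** Since $EM_n\le\sigma^2N$, the convergence in (6) holds in probability. Appendix A used (6) only to verify condition (i) at the $p$ points $x_{m_j}$. That condition now holds with probability tending to one, which proves (a).

**Part (b).** We use the Kolmogorov and Marcinkiewicz–Zygmund strong laws (see Chow and Teicher 1997): if $X_l$ are i.i.d. and $E|X_1|^r<\infty$ for some $1\le r<2$, then $\sum_{l\le n}(X_l-EX_1)=o(n^{1/r})$ a.s.

Apply this to $X_l=\varepsilon_l^2$. As a difference of two partial sums, $M_n\le\sigma^2N+o(n^{1/r})$ a.s. By (14),

$$\widehat\sigma^2(x_m)z_n^2/N=O(z_n^2/N)+o(n^{1/r}z_n^2/N^2)\quad\text{a.s.}$$

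If $z_n=O(\sqrt n\,h)$, take $r=1$. If $E|\varepsilon_1|^{8/3}<\infty$, take $r=4/3$ and use $n^{3/4}\le N$. In both cases the right side tends to zero.

**Part (c).** Take $f(x)=I(x>1/2)$, the Epanechnikov kernel, and

$$h=n^{-1/5},\qquad v_n=h^{-3/2},\qquad z_n=\sqrt N/\ln n.$$

Let the errors be symmetric, with $P(|\varepsilon_1|>y)=(y\ln y)^{-2}$ for $y\ge e$. The variance is finite, and all the stated conditions hold. Below, $c$ denotes positive constants, and $m=\lfloor n/2\rfloor$.

Put $y_n=\sqrt N(\ln n)^2$. Call a triple of consecutive indices *large* if $|\varepsilon_{l-1}-2\varepsilon_l+\varepsilon_{l+1}|\ge y_n$. By symmetry, this has probability at least

$$\tfrac12P(|\varepsilon_1|>y_n)\ge cN^{-1}(\ln n)^{-6}.$$

Divide $[x_m-2h,x_m+2h)$ into 16 half-open intervals of length $h/4$. Each contains at least $N/13$ disjoint triples. Hence the event $B_n$ that every interval contains a large triple has probability at least $c(\ln n)^{-96}$.

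Along $n=k^6$, the values of $m$ are about $3k^5$ apart, while $N=k^{24/5}$. For large $k$, the events $B_{k^6}$ thus depend on disjoint sets of errors and are independent. Their probabilities have infinite sum, so almost surely infinitely many occur.

Suppose that $B_n$ occurs and $|x_i-x_m|\le h$. The middle half of each one-sided window at $x_i$ contains one of the 16 intervals, and hence a large triple. The kernel weights there are at least $K(3/4)>0$. Second differences vanish for a line and are at most $1$ in absolute value for $f$. Each one-sided fit therefore has a residual of size at least $(y_n-1)/4$ in its triple, and

$$\widehat\sigma^2(x_i)\ge cy_n^2/N=c(\ln n)^4.$$

By (11) and the Cauchy–Schwarz inequality, $\sum\beta_k^2\ge1/(3N)$. The lower bound in (4) now gives $hu_n(x_i)\ge c\ln n$. But $h\widehat b(x_i)=O(1)$ by (9) and (10), so condition (i) fails at all these points when $n$ is large.

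No other point is flagged, by the first assertion in A.3, whose proof did not use (6). Thus almost surely $\widehat J_n=\emptyset$ for infinitely many $n$. ∎
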